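# THE SAMPLE COMPLEXITY OF PAC SUBMODULAR MAXIMIZATION AT EVERY AMPLITUDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much do diminishing returns add to the cost of selecting a good set from noisy data? A learner observes marginal gains of a monotone submodular function on $n$ items under unit Gaussian noise. It must return at most $k$ items of value at least $(1-1/e)\mathrm{OPT}-\varepsilon$. For $2\le k\le n/8$, fixed confidence and an optimum of order $A\ge4\varepsilon$, we prove that the minimax number of observations is

$$\Theta\Big(n+\frac{nk^2}{A^2}\min\Big\{\frac A\varepsilon,\ k,\ \frac nk\Big\}\Big),$$

with no logarithmic factors. Earlier upper and lower bounds differed polynomially. At a fixed amplitude the cost therefore grows like $1/\varepsilon$, rather than $1/\varepsilon^2$, until it stops growing altogether. We also determine the dependence on the failure probability whenever the second term dominates. The algorithm ranks each candidate by the highest price at which its observations keep a gambler solvent. These scores underestimate marginals substantially, but the resulting loss is repaid whenever an optimal item is selected. The lower bound hides the optimal set among decoys that share a small additive bonus.

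## 1 INTRODUCTION

Greedy selection is the standard method for monotone submodular maximization (Nemhauser et al., 1978). When marginal gains are observed with noise, its main cost is the number of observations. Write $O=\max_{|S|\le k}f(S)$ and $\rho=1-1/e$. The PAC task is to return a set $C$ with $|C|\le k$ and

$$\mathbb P_f\{f(C)\ge\rho O-\varepsilon\}\ge1-\delta.\tag{1}$$

Anonymous (2026) showed that this task costs $\widetilde\Theta(nk^2/\varepsilon^2)$ in the worst case. The hard instances have $O\le4\varepsilon$, so they do not describe the usual situation in which the tolerance is small compared with the optimum. For $O$ of order $A$, that paper gives the upper bound $\widetilde O(n+nk^2/(\varepsilon+A/k)^2)$ and polynomially smaller lower bounds. It asks for the cost at intermediate amplitudes, the cost when $n=O(k)$, and the sharp dependence on $\delta$.

**The minimax cost at every amplitude.** A single parameter governs the answer:

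$$\theta=\frac\varepsilon A+\frac1k+\frac kn.\tag{2}$$

At fixed confidence the cost is $\Theta(n+nk^2/(A^2\theta))$. Additive functions cost $\widetilde\Theta(n+nk^2/A^2)$ (Anonymous, 2026, Propositions 8 and 11). For $A\le k$, the statistical price of diminishing returns is thus $\min\{A/\varepsilon,k,n/k\}$, up to the logarithm in the additive bound. Both earlier bounds improve polynomially (Table 1).

Table 1: Minimax cost on $A\le O\le2A$ for fixed $\delta\le0.05$, $k\ge4$ and $\varepsilon\le1/40$. Earlier bounds are from Anonymous (2026).

| Regime | Earlier lower | Earlier upper | This work |
|---|---|---|---|
| $A=1$, $\varepsilon\ge1/k$, $n\ge64k^2$ | $\Omega(nk^2+nk/\varepsilon^2)$ | $\widetilde O(nk^2/\varepsilon^2)$ | $\Theta(nk^2/\varepsilon)$ |
| $A=k$, $n\ge64k^2$ | $\Omega(nk)$ | $\widetilde O(nk^2)$ | $\Theta(nk)$ |
| $A=k$, $8k\le n\le k^2$ | $\Omega(n+n^3/k^3)$ | $\widetilde O(nk^2)$ | $\Theta(n^2/k)$ |
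| $A=k^{3/2}$, $n\ge8k$ | $\Omega(n)$ | $\widetilde O(nk)$ | $\Theta(n)$ |

**Paying for imprecision with optimal items.** The usual analysis of noisy greedy requires an accurate choice in every round, which leads to inverse-square costs. Selecting an optimal item, however, strengthens the greedy inequality in all later rounds. We design a cheap score whose error is cancelled by this credit.

**Dependence on confidence.** Confidence $1-\delta$ adds $\Theta(nk\log(1/\delta)/(A\theta)^2)$ observations whenever $A\le k/\sqrt\theta$. This is exactly the range in which the noise term $nk^2/(A^2\theta)$ is at least $n$.

## 2 MODEL AND MINIMAX BOUNDS

Let $\mathcal F_n$ be the monotone submodular functions on $[n]$ with $f(\varnothing)=0$. A query $(S,i)$ with $i\notin S$ returns $\Delta_f(S,i)=f(S\cup\{i\})-f(S)$ plus fresh $N(0,1)$ noise. Queries are adaptive, and contexts $S$ may have any size. An algorithm is *correct* if it terminates almost surely and satisfies (1) on all of $\mathcal F_n$. With $T$ the number of observations, define

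$$C_A^*=\inf_{\text{correct algorithms}}\ \sup_{f:\ A\le O\le2A}\mathbb E_fT.$$

Throughout, $2\le k\le n/8$, $0<\varepsilon\le1$, $A\ge4\varepsilon$ and $0<\delta\le0.05$. In particular $\theta<1$. Put $a=A/k$ and $\lambda=\log(1/\delta)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 1 (Upper bound).**
$$C_A^*\lesssim\Big(n+\frac{nk^2}{A^2\theta}\Big)\Big(1+\frac\lambda{k\theta}\Big).$$

**Theorem 2 (Lower bound).**
$$C_A^*\gtrsim n+\frac{nk^2}{A^2\theta}\Big(1+\frac\lambda{k\theta}\Big).$$

Since $k\theta\ge1$, the bounds match at every amplitude when $\delta$ is fixed. They also match for every $\delta$ when $A\le k/\sqrt\theta$.

The algorithm for Theorem 1 is tuned to $A$, as the definition of $C_A^*$ permits, and remains correct on every function. Removing the tuning costs only logarithms.

**Corollary 3 (Unknown amplitude).** *One correct algorithm, given only $n,k,\varepsilon,\delta$, has $\mathbb E_fT=\widetilde O(n+nk^2/(A^2\theta))$ on every $f$, where $A=\max\{O,4\varepsilon\}$. The hidden factor is polylogarithmic in $nk/(\varepsilon\delta)$.*

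We use four results of Anonymous (2026).

* **(F1)** (Theorem 1.) Some algorithm satisfies (1) on $\mathcal F_n$ with failure probability $\delta/2$ and a deterministic cap of $T_0=\widetilde O(nk^2/\varepsilon^2)$ observations.
* **(F2)** (Lemma 3.) If $U_1,\dots,U_r$ are i.i.d. in $[0,m]$ with $r\ge2$, then $\mathbb Ee^{-\beta\max_iU_i}\le e^{-\beta\mathbb EU_1}$ for $0\le\beta\le r/(2m)$.
* **(F3)** (Section 4.3.) With $q=1-1/k$, we have $q^{k-1}\ge1/e$ and $1-q^k\ge\rho+1/(2ek)$.
* **(F4)** (Proposition 8.) $C_A^*\ge\max\{n/6,\ nk^2/(32A^2)\}$.

## 3 GREEDY SELECTION BY RUIN SCORES

A *candidate* is a query with its own stream of observations. Let $v$ be its mean. Join the partial sums of the stream by independent Brownian bridges generated by the learner. The result is $W_t=vt+B_t$, where $B$ is a standard Brownian motion.

Given parameters $(\kappa,u,K)$ with $0<u\le\kappa$ and $K>0$, set

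$$h=\frac1{2\kappa},\qquad L=1+\frac18\log(1+Khu),\qquad N=\frac L{u^2}.$$

The candidate's *score* is

$$X=\inf_{0<t\le N}\frac{h+W_t}t=v+\xi.\tag{3}$$

A gambler with initial capital $h$ and income $W$ can pay at most $X$ per unit time and stay solvent until time $N$. The error $\xi$ depends on $B$ but not on $v$.

After $m$ observations, the *running score* is the same infimum over $t\le\min\{m,N\}$. It starts at $+\infty$ and decreases to $X$. The candidate is *complete* when $m\ge N$.

No path needs to be stored. If $h+W$ has values $w_0,w_1$ at times $t_0<t_1$, the infimum over this interval is below $x$ with probability

$$\exp\{-2(w_0-xt_0)(w_1-xt_1)/(t_1-t_0)\}$$

when both factors are positive (Karatzas & Shreve, 1991). Each update therefore takes one exponential variable and one quadratic equation. The last update also draws $W_N$ from its Gaussian bridge law.

Fix the constants $b=10^4$, $c_1=10^{-15}$ and $c=c_1/160$, which we have not optimized. Put $u_*=a\sqrt{c\theta}$. For $0\le j<k$, put

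$$s_j=\frac{k-1-j}k,\qquad u_j=\frac{c\theta a}{\sqrt{s_j+\theta}},\qquad\kappa_j=\frac{s_ja}{128}+u_j,$$
$$\nu_j=128b+4\log\frac{48a}{\kappa_j},\qquad K_j=\frac{\nu_jn}k.$$

Note that $u_j\le ca$ and $u_j\le\kappa_j\le a$.

**Algorithm 1** Greedy selection by ruin scores

1. Set $S=\varnothing$.
2. *Screening.* For $i=1,\dots,n$, as long as $|S|<k$:
   * Create a candidate $(S,i)$ with parameters $(u_*,u_*,n/k)$.
   * Observe it until it is complete or its running score is at most $10a$.
   * Add $i$ to $S$ if its score exceeds $10a$.
3. *Rounds.* Let $j_0=|S|$. For $j=j_0,\dots,k-1$:
   * For each $i\notin S$, independently create $\mathrm{Poisson}(\nu_j/k)$ candidates $(S,i)$ with parameters $(\kappa_j,u_j,K_j)$.
   * Add a complete dummy candidate of score zero.
   * While the candidate with the largest running score is incomplete, observe it once.
   * Add the final leader's label to $S$, unless it is the dummy.
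4. Return $S$.

Running scores bound scores from above, so the final leader of a round has the largest score.

## 4 CHARGING ESTIMATION ERROR TO OPTIMAL ITEMS

**Proof mechanism.** A score is at least $v-\kappa E$, with $E$ standard exponential. Suppose that a candidate competes against a score $z$ and earns a credit $\kappa$ if it wins. Direct integration gives

$$\mathbb E\big[\max\{z,v-\kappa E\}+\kappa\mathbf 1\{v-\kappa E>z\}\big]=\max\{z,v\}.\tag{4}$$

The credit cancels the error exactly. Selecting an optimal item in round $j$ is worth a credit of order $s_ja$ in later rounds. We can therefore take $\kappa$ of that order, and only the upward error $u$ needs to be of order $\theta a$. A typical candidate costs $1/(\kappa u)$ observations instead of $1/u^2$.

### 4.1 THE LAW AND COST OF A SCORE

**Lemma 4.** *The score (3) has the following properties.*

*(a) $\xi\ge-\kappa E$, where $E$ is a standard exponential variable determined by $B$. Moreover, $\xi$ has density at most $1/\kappa$.*

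*(b) $\mathbb P\{\xi>(5+y)u\}\le e^{-4y}/K$ for $y\ge0$.*

*(c) Fix $z$. Observing the candidate until it is complete or its running score is at most $z$ has expected cost at most*
$$1+\frac1{\kappa u}+e^8\Big(\frac1{u^2}+\frac K{\kappa u}\Big)\mathbb P\{X>z\}.$$

*Proof.* Let $\tau$ be the first zero of $h+dt+B_t$. The first-passage formula (Karatzas & Shreve, 1991) is

$$P_t(d):=\mathbb P\{\tau>t\}=\Phi\Big(\frac{dt+h}{\sqrt t}\Big)-e^{-2dh}\,\Phi\Big(\frac{dt-h}{\sqrt t}\Big).$$

Its limit is $P_\infty(d)=(1-e^{-2dh})_+$, and $\mathbb P\{\xi>y\}=P_N(-y)$. Differentiation and $P_N\ge0$ give

$$P_N'(d)=2he^{-2dh}\,\Phi\Big(\frac{dN-h}{\sqrt N}\Big)\le2h.\tag{5}$$

The formula also gives

$$P_t(d)\le\Phi\Big(\frac{dt+h}{\sqrt t}\Big)-\Phi\Big(\frac{dt-h}{\sqrt t}\Big)+P_\infty(d).\tag{6}$$

For (a), define $-\kappa E=\inf_{t>0}(h+B_t)/t$. The expression for $P_\infty$ identifies the law of $E$, and (5) bounds the density of $\xi$.

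For (b), apply (6) at $t=N$ and $d=-(5+y)u$. Since $hu\le1/2$ and $L\ge1$, the Gaussian interval has length at most $2hu$ and lies below $-(4.5+y)\sqrt L$. Its mass is at most $hu\,e^{-8L-4y}\le e^{-4y}/K$.

For (c), take $d=v-z$. The cost is at most $1+\min\{\tau,N\}$. If $d\le-u$, then $\mathbb E\tau=h/|d|\le h/u$. If $d>-u$, integrating (5) over $[-2u,-u]$ gives

$$P_N(d)\ge2hu\,\Phi(-2.5\sqrt L)\ge hu\,e^{-7L}.$$

By (6), $P_t(d)\le h/\sqrt t+P_N(d)$. Hence

$$\mathbb E\min\{\tau,N\}\le2h\sqrt N+NP_N(d)\le\frac{2\sqrt Le^{7L}+L}{u^2}P_N(d)\le\frac{e^{8L}}{u^2}P_N(d).$$

Finally, $e^{8L}=e^8(1+Khu)$ and $P_N(d)=\mathbb P\{X>z\}$. □

### 4.2 AN EXPONENTIAL MOMENT FOR ONE ROUND

Fix an optimal set $S^*$ of size $k$, and put $\beta=b/a$. Condition on the history before round $j$. Let $S_j$ be the current set, and write

$$g_j=|S_j\cap S^*|,\qquad\bar v_o=\min\{\Delta_f(S_j,o),11a\}\quad(o\in S^*\setminus S_j).$$

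Let $M_j$ be the winning score, and let $J_j$ indicate that the winning label lies in $S^*$. The *credited score* is $\Pi_j=M_j+2\kappa_jJ_j$. This credit is twice what (4) requires, and the excess produces the term $k/n$ in (2).

**Lemma 5.** *Suppose $a/32\le\mu\le(k-g_j/2)^{-1}\sum_o\bar v_o$. Then*
$$\mathbb Ee^{-\beta(\Pi_j-\mu)}\le e^{-\beta\gamma_j},\qquad\text{where }\gamma_j=\frac{\kappa_j^2}{384aK_j}.$$

*Proof.* Drop the index $j$ and put $\alpha=\kappa/(12a)$. Let $z\ge0$ be the largest score among the dummy and the candidates with labels outside $S^*$. We first show that

$$\mathbb E\big[e^{-\beta(\Pi-\mu)}\mid z\big]\le e^{-\beta\alpha|z-\mu|/2}.\tag{7}$$

For $z\ge\mu$ this follows from $\Pi\ge z$. Suppose $z<\mu$.

To each candidate with label $o\in S^*$, attach

$$U=(d-\kappa E+2\kappa)\mathbf 1\{\kappa E<d\},\qquad d=(\bar v_o-z)_+,$$

where $E$ is its variable from Lemma 4(a). If $U>0$, that candidate's score exceeds $z$, so an optimal label wins. Thus $\Pi\ge z+\max U$, with an empty maximum equal to zero. Also $0\le U\le13a$ and

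$$\mathbb EU=d+\kappa(1-e^{-d/\kappa})\ge d+\frac{\kappa d}{\kappa+d}\ge(1+\alpha)d.$$

Append an independent $\mathrm{Poisson}(\nu g/(2k))$ number of zeros to the list of $U$'s, and order it randomly. Its length is Poisson with mean $\nu(k-g/2)/k\ge\nu/2$. Given the length, its entries are i.i.d. with mean $\bar U\ge(1+\alpha)(\mu-z)$, where we used $z\ge0$.

The length is below $r=26b$ with probability $p_0\le2^re^{-\nu/4}\le e^{-13b}\alpha/4$. Put $x=\beta\bar U\le13b$. By (F2),

$$\mathbb Ee^{-\beta\max U}\le p_0+(1-p_0)e^{-x}\le e^{-x}(1+p_0xe^x)\le e^{-(1-\alpha/4)x}.$$

Since $(1+\alpha)(1-\alpha/4)\ge1+\alpha/2$, this proves (7).

Now put $y=\kappa/(4K)$, which is less than $\mu$. The expected number of candidates is at most $K$, and each score has density at most $1/\kappa$. Therefore $\mathbb P\{|z-\mu|\le y\}\le1/2$. Averaging (7) bounds the moment by $(1+e^{-t})/2$, where $t=\beta\alpha y/2=4\beta\gamma\le1$. This is at most $e^{-t/4}$. □

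### 4.3 THE CREDITS ARE REPAID ALONG THE TRAJECTORY

Define

$$\sigma=\frac18\Big(\varepsilon+\frac a{44}+c_1\frac{Ak}n\Big),\qquad p=\beta\sigma,\qquad\mathsf T_A=n+\frac{nk^2}{A^2\theta}.$$

Our constants ensure that $20c\theta A\le\sigma\le A/30$, that $p\ge28$, and that $p\gtrsim k\theta$.

**Proposition 6.** *On every $f\in\mathcal F_n$, Algorithm 1 has expected cost $\lesssim\mathsf T_A$. For every $V\in[A/8,8A]$ with $V\le O$, its output satisfies*
$$\mathbb P\{f(C)<\rho V-\varepsilon+\sigma\}\le3e^{-p}.$$

*Proof. Cost.* Screening accepts at most $k$ labels. By Lemma 4(c), its expected cost is $\lesssim n+n/u_*^2\lesssim\mathsf T_A$.

In a round, a candidate is observed only while its running score is at least the largest final score of the others. That threshold is independent of its own path, and at most one candidate exceeds its threshold. Lemma 4(c) therefore bounds the expected cost of round $j$ by a constant times

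$$K_j+\frac{K_j}{\kappa_ju_j}+\frac1{u_j^2}.$$

Put $t_j=s_j+\theta\in[(k-j)/k,2]$. Then $\kappa_j\gtrsim t_ja$ and $K_j\lesssim(n/k)\log(4/t_j)$. The function $t^{-1/2}\log(4/t)$ is decreasing and integrable on $(0,2]$. Up to constants, the three terms thus sum to at most $n$, $n/(\theta a^2)$ and $k/(\theta a)^2$. The third is at most the second because $\theta\ge k/n$. The same comparison with an integral gives $\sum_ju_j\le2c\theta A$.

*Screening errors.* Generate the independent screening errors $\xi_1,\dots,\xi_n$ in advance, and include them in the history of the rounds. Put

$$\ell_1=\sum_{o\in S^*}(-\xi_o-a)_+,\qquad\ell_2=\sum_{i\in[n]}(\xi_i-a)_+.$$

An accepted label has marginal at least $9a-(\xi_i-a)_+$. A rejected label has marginal at most $11a+(-\xi_i-a)_+$, in its screening context and in all later ones.

Write $R_j=V-\ell_1-f(S_j)$, with $S_k=C$. Since $V\le8ak$,

$$R_{j_0}\le V-9aj_0+\ell_2\le q^{j_0}V-aj_0+\ell_2.\tag{8}$$

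If any round is played, every label has been screened. Submodularity then gives $\sum_o\bar v_o\ge R_j$ in each round.

By Lemma 4(a,b) and $a/u_*\ge2b$, the contribution of label $i$ to $\ell_1+\ell_2$ exceeds $y\ge0$ with probability at most

$$(\mathbf 1\{i\in S^*\}+k/n)\,e^{-(a+y)/u_*}.$$

Integrating these tails, using $\beta u_*\le1/2$, yields

$$\mathbb Ee^{\beta(\ell_1+\ell_2)}\le\exp(4k\beta u_*e^{-a/u_*})\le e^{4\beta c\theta A}.\tag{9}$$

*Errors in the rounds.* Let $\zeta_j$ be the largest of zero and the score errors in round $j$. Lemma 4(b) gives $\mathbb P\{\zeta_j>(5+y)u_j\mid\text{past}\}\le e^{-4y}$. Hence $\mathbb E[e^{\beta\zeta_j}\mid\text{past}]\le e^{6\beta u_j}$.

Call round $j$ *active* if $R_j\ge V/4$. In an active round, Lemma 5 applies to

$$\mu_j=\frac{R_j}{k-g_j/2}\ge\frac{R_j}k+\frac{g_ja}{64k}.\tag{10}$$

Put $Z_j=\Pi_j-\mu_j-\gamma_j$ in active rounds and $Z_j=0$ otherwise. With $w_j=q^{k-1-j}\le1$, Jensen's inequality gives $\mathbb E[e^{-\beta w_jZ_j}\mid\text{past}]\le1$.

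Iterate these conditional bounds, and apply Markov's inequality to them and to (9). With probability at least $1-3e^{-p}$,

$$\ell_1+\ell_2\le\sigma+4c\theta A,\qquad\sum_j(\zeta_j+2u_j)\le\sigma+16c\theta A,\qquad\sum_jw_jZ_j\ge-\sigma.\tag{11}$$

*The final value.* Assume (11). If some round is inactive, then

$$f(C)\ge3V/4-\ell_1\ge\rho V+A/69-2\sigma\ge\rho V-\varepsilon+\sigma.$$

Otherwise every round is active. The true gain in round $j$ is at least $M_j-\zeta_j$. By (10) and the definition of $\kappa_j$,

$$R_{j+1}\le qR_j-\gamma_j-Z_j+\zeta_j+2u_j-\frac a{64}\Big(\frac{g_j}k-s_jJ_j\Big).\tag{12}$$

The weights $w_j$ increase with $j$, so the credits are repaid:

$$\sum_jw_j\frac{g_j}k\ge\sum_iJ_i\sum_{j>i}\frac{w_j}k\ge\sum_iw_is_iJ_i.$$

Unfold (12) starting from (8). The screening surplus $q^{k-j_0}aj_0$ is at least $aj_0/e$, which is at least $\sum_{j<j_0}w_j\gamma_j$. Together with (11), this gives

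$$f(C)\ge(1-q^k)V+\sum_{j=0}^{k-1}w_j\gamma_j-4\sigma.$$

At least $k/2$ indices have $s_j\ge1/4$. For these, $\kappa_j\ge a/512$, $\nu_j\le129b$ and $w_j\ge1/e$. The sum is therefore at least $c_1Ak/n$. By (F3), the first term is at least $\rho V+a/44$. Hence $f(C)\ge\rho V-\varepsilon+4\sigma$. □

### 4.4 CONFIDENCE AND UNKNOWN AMPLITUDE

To estimate $f(C)$, observe each of its telescoping marginals $\lceil32kt/\sigma^2\rceil$ times and add the means. The error exceeds $\sigma/4$ with probability at most $2e^{-t}$. Call this a *level-$t$ estimate*.

An *attempt* with parameter $\delta'\le1/4$ has three steps.

1. Let $m$ be the smallest odd integer at least $4\log(2/\delta')/p$. Run Algorithm 1 independently $m$ times. Let $y$ be the median of level-$p$ estimates of the outputs.
2. Run it once more to obtain $C$. Compute a level-$\log(4/\delta')$ estimate $\hat f$ of $f(C)$.
3. Output $C$ if $\hat f\ge y-\sigma/2$ and $A/4\le\hat f\le3A$. Otherwise abstain.

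**Lemma 7.** *On every $f$, an attempt has expected cost $\lesssim\mathsf T_A(1+\log(1/\delta')/(k\theta))$. It outputs a set of value below $\rho O-\varepsilon$ with probability at most $\delta'$. If $A\le O\le2A$, it outputs a set with probability at least $1/4$.*

*Proof.* A level-$t$ estimate costs $\lesssim k+k^2t/\sigma^2\lesssim\mathsf T_A(1+t/p)$. With Proposition 6 and $p\gtrsim k\theta$, this proves the cost bound.

Except with probability $\delta'/2$, we have $|\hat f-f(C)|\le\sigma/4$. On this event the attempt abstains if $O<A/8$.

If $O\ge A/8$, put $V=\min\{O,8A\}$. Each estimate in step 1 falls below $\rho V-\varepsilon+3\sigma/4$ with probability at most $5e^{-p}$. Their median does so with probability at most $(20e^{-p})^{m/2}\le\delta'/2$. Outside the two failure events, any output has $f(C)\ge\rho V-\varepsilon$. This is the target when $O\le8A$. When $O>8A$ it contradicts $\hat f\le3A$, so the attempt abstains.

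Finally let $A\le O\le2A$, and imagine an additional level-$p$ estimate of the last output. By exchangeability, it is at least $y$ with probability at least $1/2$. In that case the attempt outputs $C$, provided both estimates of $f(C)$ are accurate and $f(C)\ge\rho A-\varepsilon$. The output probability is at least $1/2-5e^{-p}-\delta'/2\ge1/4$. □

*Proof of Theorem 1.* Make attempts with parameters $\delta/(4i^2)$, $i=1,2,\dots$, until one outputs a set. If the total observation count reaches $T_0$, interrupt and run (F1). This algorithm is correct on $\mathcal F_n$. Its cost is at most twice that of the uninterrupted attempts. When $A\le O\le2A$, attempt $i$ is reached with probability at most $(3/4)^{i-1}$. Summing the costs in Lemma 7 proves the theorem. □

*Proof of Corollary 3.* Observe each singleton once, obtaining $Y_1,\dots,Y_n$. Put $\bar A=k(\max_iY_i+\sqrt{2\log T_0})$. Then $\bar A\ge O$ except with probability $1/T_0$.

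Try the amplitudes $4\varepsilon2^m\le\bar A$, $m\ge0$, in decreasing order. For each, make $\lceil4\log T_0\rceil$ attempts with parameter $\delta/(2T_0)$, and return the first output. Switch to (F1) if the list ends or $T_0$ observations have been used. This algorithm is correct and costs at most $2T_0$, which settles the case $O<4\varepsilon$.

If $O\ge4\varepsilon$, the algorithm finishes by the grid value in $(O/2,O]$, except with probability $2/T_0$. The expected number of earlier grid values is logarithmic in $nk/(\varepsilon\delta)$. Each of these values $A'$ has $\mathsf T_{A'}\le4\mathsf T_O$, so Lemma 7 gives the bound. □

## 5 A MATCHING LOWER BOUND

The hard instances add a small additive bonus to a function with a hidden optimal set. The bonus marks both the optimal labels and about $k/\theta$ decoys. To meet the target, the learner must collect many marked labels or uncover many optimal ones.

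Put $\eta=400\theta$. Until the end of Section 5.3, assume $\eta\le1/100$. Then $\eta k\ge400$, $\eta\ge400k/n$ and $\eta A\ge400\varepsilon$.

We use the stopped change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). For two instances $f,f'$ and an event $\mathcal E$ determined at a stopping time,

$$\mathrm{kl}\big(\mathbb P_f(\mathcal E),\mathbb P_{f'}(\mathcal E)\big)\le\tfrac12\,\mathbb E_f\sum_t\big(\Delta_f(S_t,i_t)-\Delta_{f'}(S_t,i_t)\big)^2.\tag{13}$$

The sum runs over the queries made up to that time, and kl is binary relative entropy. By joint convexity, (13) also holds after averaging over a random pair of instances.

### 5.1 AN OPTIMAL SET HIDDEN AMONG DECOYS

For $0\le x\le1$ and $z\ge0$, define

$$y=(x-\eta(1+z))_+,\qquad\chi(y)=1-(1-y)e^y,$$
$$F(x,z)=(1+7\eta)(1-e^{-x-z})+e^{-x-z}\chi(y).$$

For $H\subseteq D\subseteq[n]$, let $G$ consist of the $\min\{k,|H|\}$ smallest labels of $H$. With $d=40\eta a$, put

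$$f_{D,H}(S)=2A\,F\Big(\frac{|S\cap G|}k,\frac{|S\setminus G|}k\Big)+d\,|S\cap D|.$$

**Lemma 8.** *Each $f_{D,H}$ belongs to $\mathcal F_n$, and $f_{D,\varnothing}$ has optimum in $[A,2A]$. If $|H|\ge k$, then every feasible $C$ with $|C\cap H|\le\eta k$ and $|C\cap D|\le k/4$ misses the target in (1) for $f_{D,H}$.*

*Proof.* Since $\chi(0)=\chi'(0)=0$, the function $F$ is continuously differentiable. It suffices to check that its first partial derivatives are nonnegative and all its second partial derivatives are nonpositive, on each side of the line $x=\eta(1+z)$. This is clear where $y=0$.

Where $y>0$,

$$F=7\eta(1-e^{-x-z})+1-(1-y)E,\qquad E=e^{-\eta-(1+\eta)z}\le e^{1-x-z}.$$

The term $-(1-y)E$ has derivatives

$$\partial_x=E,\quad\partial_z\ge-\eta E,\quad\partial_{xx}=0,\quad\partial_{xz}=-(1+\eta)E,\quad\partial_{zz}\le2\eta(1+\eta)E.$$

The first term of $F$ absorbs both possible wrong signs, because $2e(1+\eta)\le7$.

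The optimum of $f_{D,\varnothing}$ lies between $2\rho A$ and $2\rho A+49\eta A$. If $|H|\ge k$, then $F(1,0)\ge1$ gives $f_{D,H}(G)\ge2A+40\eta A$. The target is therefore at least $2\rho A+24\eta A$. A set $C$ as in the statement has $y=0$, so its value is at most $2\rho A+19\eta A$. □

The next lemma shows that a query reveals little about $H$ until many of its labels have been located.

**Lemma 9.** *Fix a query $(S,j)$ and a set $\mathcal M$. Let $H$ have independent memberships, with $\mathbb P\{j\in H\}\le\eta$ and $\mathbb P\{i\in H\}\le8k/n$ for $i\notin\mathcal M$. The difference $\Gamma=\Delta_{f_{D,H}}(S,j)-\Delta_{f_{D,\varnothing}}(S,j)$ does not depend on $D$, and*
$$\mathbb E\big[\Gamma^2\,\mathbf 1\{|H\cap\mathcal M|\le\eta k/4\}\big]\lesssim\frac{a^2}{nk}.$$

*Proof.* On $[0,1]$ we have $0\le\chi(y)\le y^2$ and $0\le\chi'(y)\le3y$. The $x$- and $z$-derivatives of $e^{-x-z}\chi(y)$ are thus bounded in absolute value by $3y$ and $y^2+3\eta y$.

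Put $s=|S|$, $g=|S\cap G|$ and $X=|(S\setminus\mathcal M)\cap H|$. On the stated event, $g\le X+\eta k/4$. Along the segment that represents adding $j$,

$$ky\le\big(g+1-\eta k-\eta(s-g)\big)_+\le(2X-\eta s)_+=:\Upsilon.$$

Therefore

$$|\Gamma|\le\frac{2a}k\Big(3\Upsilon\mathbf 1\{j\in H\}+3\eta\Upsilon+\frac{\Upsilon^2}k\Big).$$

The indicator is independent of $X$ because $j\notin S$. The expectation in the lemma is thus $\lesssim\eta a^2k^{-2}\,\mathbb E(\Upsilon^2+\Upsilon^4)$.

Since $\Upsilon>0$ forces $X\ge1$, we have $\Upsilon^2+\Upsilon^4\lesssim e^{-\eta s/2}(e^X-1)$. Independence gives $\mathbb Ee^X\le e^{16sk/n}$. Hence

$$\mathbb E(\Upsilon^2+\Upsilon^4)\lesssim\frac{sk}ne^{-\eta s/4}\lesssim\frac k{n\eta}.\qquad\square$$

### 5.2 THE COST AT FIXED CONFIDENCE

Fix a correct algorithm. Put each label in $D$ independently with probability $\pi=2k/(n\eta)\le1/200$. Put each label of $D$ in $H$ independently with probability $\eta$.

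Let $\mathbb Q$ be the joint law of $(D,H)$ and a run on $f_{D,\varnothing}$. Let $\mathbb P$ be the joint law with a run on $f_{D,H}$. We may assume that $\mathbb E_{\mathbb Q}T$ is finite, and we will prove

$$\omega:=\frac{\pi d^2}k\,\mathbb E_{\mathbb Q}T=\frac{3200\,\eta a^2}n\,\mathbb E_{\mathbb Q}T\gtrsim1.\tag{14}$$

**Few labels are located.** Under $\mathbb Q$, an observation of $(S,i)$ is a known function of $|S|$, plus $d\mathbf 1\{i\in D\}$, plus noise. The posterior of $(D,H)$ is therefore a product over labels.

Let $\Lambda_i$ be the running likelihood ratio for $i\in D$ against $i\notin D$ in this model. Add $i$ permanently to a set $\mathcal M$ when $\Lambda_i$ first reaches $4$ or more. A label outside $\mathcal M$ has posterior probability at most $4\pi$ of lying in $D$, and at most $8k/n$ of lying in $H$. Every label has posterior probability at most $\eta$ of lying in $H$.

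Let $p_{i,1}$ and $p_{i,0}$ be the probabilities that $i$ enters $\mathcal M$, given $i\in D$ and $i\notin D$ respectively. The likelihood ratio at entry gives $p_{i,0}\le p_{i,1}/4$. Let $T_i$ count the observations of label $i$. By (13),

$$\frac{p_{i,1}}4\le(\sqrt{p_{i,1}}-\sqrt{p_{i,0}})^2\le\mathrm{kl}(p_{i,0},p_{i,1})\le\frac{d^2}2\mathbb E_{\mathbb Q}[T_i\mid i\notin D]\le d^2\,\mathbb E_{\mathbb Q}T_i.$$

Multiply by $\pi$ and sum over $i$. At termination,

$$\mathbb E_{\mathbb Q}|\mathcal M\cap D|\le4\omega k,\qquad\mathbb E_{\mathbb Q}|C\cap D|\le4(\omega+\pi)k.$$

Replacing $D$ by $H$ multiplies both expectations by $\eta$.

Let $\mathcal E$ be the event that, at termination,

$$|H|\ge k,\quad|\mathcal M\cap H|\le\eta k/4,\quad|C\cap H|\le\eta k,\quad|C\cap D|\le k/4.$$

The size of $H$ is binomial with mean $2k$. Chernoff's and Markov's inequalities give

$$\mathbb Q(\mathcal E)\ge1-e^{-k/4}-36\omega-20\pi\ge0.8-36\omega.$$

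**The hidden set goes unnoticed.** Correctness and Lemma 8 give $\mathbb P(\mathcal E)\le\delta$. Stop both experiments at termination or as soon as $|\mathcal M\cap H|>\eta k/4$. The event $\mathcal E$ is determined at this time.

Apply Lemma 9 before each query, conditionally on the algorithm's history under $\mathbb Q$. Then (13) gives

$$\mathrm{kl}(\mathbb Q(\mathcal E),\mathbb P(\mathcal E))\lesssim\frac{a^2}{nk}\,\mathbb E_{\mathbb Q}T\le\omega.$$

By Pinsker's inequality, $0.75-36\omega\lesssim\sqrt\omega$, which proves (14). Every $f_{D,\varnothing}$ has optimum in $[A,2A]$. Hence

$$C_A^*\ge\mathbb E_{\mathbb Q}T\gtrsim\frac{nk^2}{A^2\theta}.\tag{15}$$

### 5.3 THE COST OF CONFIDENCE

Take $f_0=f_{\varnothing,\varnothing}$ as the reference and $f_{H,H}$ as the alternative. Draw $H$ with independent memberships of probability $2k/n$, and condition on $|H|\ge k$. The conditioning at most doubles any nonnegative expectation.

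By Lemma 8, the event $|C\cap H|\le\eta k$ has probability at most $\delta$ under each alternative. Under $f_0$, the output is independent of $H$, so Markov's inequality gives this event probability at least $1/2$. The left side of (13) is then at least $\lambda/2-\log2\ge\lambda/4$.

By Lemma 9 with $\mathcal M=\varnothing$, the mean squared difference in any query is $\lesssim d^2k/n+a^2/(nk)\lesssim\theta^2a^2k/n$. Thus

$$C_A^*\gtrsim\frac{nk\lambda}{A^2\theta^2}.\tag{16}$$

### 5.4 COMPLETING THE PROOF OF THEOREM 2

It remains to treat $\eta>1/100$. Here $\theta\gtrsim1$, so (F4) gives (15).

For (16), compare $f_0(S)=a|S|$ with $a|S|+9a|S\cap H|$, where $H$ is a uniform $k$-set. The alternative has optimum $10A$, and a successful output has $|C\cap H|>k/2$. Under $f_0$ this event has probability at most $1/4$. The mean squared difference per query is $81a^2k/n$, so (13) again gives (16).

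Combining (15), (16) and the bound $n/6$ from (F4) proves Theorem 2. □

## 6 RELATED GUARANTEES AND TECHNIQUES

**Noisy greedy selection.** Singla et al. (2016), Jawanpuria et al. (2024) and Chen et al. (2025) sample marginals adaptively and control the error of each selection. Random candidates come from Mirzasoleiman et al. (2015). The closest work is Anonymous (2026), from which we take the model, the amplitude question, facts (F1)–(F4), and the use of exponential moments along a whole trajectory. Nikolaou & Terzi (2026) spend the finite-$k$ greedy surplus on exploration in a different problem, adversarial regret with value feedback.

**Slack beyond $1-1/e$.** Overlap with an optimal set is known to improve the greedy guarantee (Conforti & Cornuéjols, 1984). With exact values, measured continuous greedy attains $1-(1-k/n)^{n/k}$, a surplus of order $k/n$ (Feldman et al., 2011; Filmus et al., 2025). Our contribution is to exchange such slack for observations through (4) and Lemma 5.

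**Sequential scores.** Abandoning an arm after an early run of bad luck is a standard device in many-armed bandits (Berry et al., 1997). Bayati et al. (2020) analyze it through ruin probabilities. The running minimum in (3) resembles the prevailing charge of Weber (1992), and refining only the leader is a form of lazy evaluation (Minoux, 1978).

**Lower bounds.** The function $F$ adapts the hidden-set constructions of Nemhauser & Wolsey (1978) and Vondrák (2013). The coordinatewise comparison follows Castro (2014), and passing through a less informative experiment is related to Simchowitz et al. (2017).

**Discussion.** Theorems 1 and 2 settle the amplitude problem at fixed confidence for $n\ge8k$, and at every confidence when noise dominates the cost. One regime remains open. If both $A\gg k/\sqrt\theta$ and $\log(1/\delta)\gg k\theta$, the upper bound has a term $n\log(1/\delta)/(k\theta)$ that the lower bound does not match. Our upper bounds concern expected cost and use the Gaussian noise law. Their constants are too large for us to claim a practical advantage.
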